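# The Price of a Barrier Filter: Minimax Dynamic Regret for Safe Non-Stochastic Control of Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret a control barrier function filter forces on an online controller. The filter lets each safety slack shrink by at most a fraction $\alpha$ per step. It is the safety mechanism of the *Safe-OGD* algorithm of Zhou, Song, and Tzoumas. We consider fully actuated control-affine systems in $\mathbb R^d$ with bounded non-stochastic noise, inactive input bounds, and convex Lipschitz losses. The safe sets are bounded polytopes whose facets may translate, provided the filter stays feasible. The comparator is any clairvoyant filtered trajectory or, for a fixed safe set without noise, any safe trajectory. Its noise-corrected path length has a known budget $N$, with $2\le N\le\alpha T$. In the sup norm, we prove that the minimax regret over $T$ steps is

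$$\Theta\Big(\min\Big\{T,\ \sqrt{dNT}+\frac N\alpha\Big(d+\log\frac{\alpha T}{N}\Big)\Big\}\Big),$$

and that no norm is worse. In the Euclidean norm, our bounds match in every fixed dimension and are within a factor $O(\sqrt{\log(2/\alpha)})$ in all dimensions. The price of the filter is therefore additive, and only logarithmic in the horizon. In contrast, Safe-OGD with any constant step size can suffer $\Omega(\sqrt{NT/\alpha})$ regret on an interval. If facets may rotate, every filtered controller can be forced into linear regret.

## I. Introduction

Robots that learn online are often kept safe by a *control barrier function* (CBF) filter [1], [2]. Zhou, Song, and Tzoumas [3] combine such a filter with online gradient descent. Their algorithm, Safe-OGD, has dynamic regret $O(\sqrt T(1+C_T+S_T))$, where $C_T$ is the comparator's path length and $S_T$ measures the variation of the filtered input sets. To see how far this guarantee can be improved, one must address three challenges.

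*Challenge I: The Filter Is a Speed Limit.* A slack may shrink by at most a fraction $\alpha$ per step. This fraction is small at high sampling rates, since a continuous-time barrier with rate $\kappa$, sampled with period $\Delta$, gives $\alpha\approx\kappa\Delta$.

*Challenge II: The Benchmark Moves with the Controller.* The theorem in [3] covers comparator inputs that lie in the controller's own filtered sets. For a fixed safe set without noise, these inputs lead only to states within $\alpha$ diameters of the current state. Even the best fixed safe point is generally excluded. This is why $\alpha$ does not appear explicitly in the bound.

*Challenge III: Moving Constraints.* A moving facet can force the controller off its planned trajectory, and the filter then slows the return.

**Contributions.** We give upper and lower bounds on the regret of filtered controllers against comparators that are not tied to the controller's state.

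*a) Approach.* Our algorithm averages the minimizers of a randomly perturbed work function, and projects the average onto the filtered set. The work function includes a distance penalty. The main step of the analysis shows that this penalty pays for the projections, so no term like $S_T$ remains.

*b) Generality.* The upper bound allows nonlinear dynamics, bounded adversarial noise, any norm, and facet offsets that are revealed one step ahead. It requires full actuation, inactive input bounds, a feasible filter, fixed facet normals, and a known path-length budget $N$ with $2\le N\le\alpha T$. The lower bounds need only the plant $x_{t+1}=u_t$ and a fixed box.

*c) Performance Guarantees and Optimality.* Under these assumptions, the bounds match in the sup norm jointly in $T$, $N$, $d$, and $\alpha$ (Theorems 1 and 2, Corollary 1). In fixed dimension the minimax regret is

$$\Theta\Big(\sqrt{NT}+\frac N\alpha\log\Big(1+\frac{\alpha T}N\Big)\Big).$$

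For the Euclidean norm in intermediate dimensions, a gap of at most $O(\sqrt{\log(2/\alpha)})$ remains.

**Examples.** On an interval, optimally tuned Safe-OGD has worst-case regret $\Theta(\sqrt{NT/\alpha})$ (Theorem 3). In the limit of fast sampling, this grows like the square root of the mission time, whereas the optimum grows logarithmically. A three-dimensional example shows that the assumption of fixed normals cannot be dropped (Theorem 4).

## II. Related Work

**Safe control.** Discrete-time CBFs are developed in [2]. Online gradient descent with time-varying safety constraints is studied for linear systems in [4] and for control-affine systems in [3]. Kolev, Martius, and Muehlebach [5] project gradients onto barrier-type velocity constraints. They bound static regret and approach feasibility asymptotically. To our knowledge, the minimax dependence on the barrier rate has not been determined before.

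**Online learning for control.** Without a filter, the optimal Euclidean dynamic regret is $\Theta(\sqrt{NT})$ [6]. Slow dynamics are usually handled by charging the learner for movement [7], [8]. Here the charge would be $1/\alpha$ per unit distance, which leads to regret of order $\sqrt{NT/\alpha}$. We improve on this rate because the filter restricts only motion toward a facet, and does so in proportion to the remaining slack. Sharp dependence on a decay rate is also known for scalar storage control [9]. There the decay belongs to the plant, and its cost multiplies $\sqrt T$.

**Work functions and perturbations.** Our algorithm is a regularized relative of Sellke's functional Steiner point [10]. From that work we take the averaging of perturbed minimizers, and the use of integration by parts and concentration to control their motion. Randomly biased work functions appear earlier in [11], and perturbed leaders in [12]. Our perturbations are truncations of the Gaussian and $K$-norm [13] mechanisms of differential privacy, whose connection to online stability is studied in [14]. Distance penalties are used to remove constraints in [15]. The first of our three lower bounds is the standard random-sign construction, as in [6]. The main new arguments are Lemma 4 and the logarithmic lower bound in Theorem 2.

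## III. Problem Formulation

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Fix $\alpha\in(0,1]$, and let $\beta\triangleq1-\alpha$.

**Control-Affine Systems.** The state evolves as

$$x_{t+1}=f(x_t)+g(x_t)u_t+w_t,\qquad \|w_t\|\le W,\qquad t=1,\dots,T,\tag{1}$$

where $f$, $g$, and $W$ are known and the state is observed.

**Safety Constraints.**

**Assumption 1** (Translating Facets). *The safe sets are $\mathcal S_t=\{x\mid Lx\le l_t\}$ for a fixed matrix $L$. They lie in $\{x\mid\|x\|\le D\}$, and $x_1\in\mathcal S_1$. The offset $l_{t+1}$ is revealed before $u_t$ is chosen.*

A controller is *filtered* if it always chooses $u_t$ in the set constructed in [3, Lemma 2]:

$$\mathcal U_t\triangleq\{u\mid l_{t+1}-L(f(x_t)+g(x_t)u)-\mu\ge\beta(l_t-Lx_t)\}.\tag{2}$$

Here $\mu$ is a fixed margin with $\mu\ge Lw$ for all $\|w\|\le W$, and $\mu=0$ if $W=0$.

**Assumption 2** (Full Actuation and Feasibility). *The matrix $g(x)$ is invertible, each $\mathcal U_t$ is nonempty, and any input bounds hold throughout $\mathcal U_t$.*

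**Control Performance Metric.**

**Assumption 3** (Convex Lipschitz Losses). *Each loss $c_t(x)$ is convex, with subgradients of dual norm at most $G$ for $\|x\|\le D$. After step $t$, the controller observes some $\gamma_t\in\partial c_t(x_{t+1})$.*

Define the *noise response* by $\omega_1=0$ and $\omega_{t+1}=\beta\omega_t+w_t$.

**Definition 1** (Dynamic Regret). *A comparator $x^*_2,\dots,x^*_{T+1}$ is admissible in either of two cases:*

*(a) It is a trajectory of (1) from $x_1$, under the same noise, whose inputs satisfy (2) at its own states.*

*(b) $W=0$, the offsets are constant so that $\mathcal S_t\equiv\mathcal S$, and it is any sequence in $\mathcal S$.*

*With $q_t\triangleq x^*_{t+1}-\omega_{t+1}$, the regret and the path length are*

$$\mathrm{Regret}_T\triangleq\sum_{t=1}^T\big(c_t(x_{t+1})-c_t(x^*_{t+1})\big),\qquad C_T\triangleq\sum_{t=2}^T\|q_t-q_{t-1}\|.$$

For the plant $x_{t+1}=u_t$, these two quantities coincide with those of [3].

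**Problem Definition.**

**Problem 1** (Price of the Filter). *Given an integer $N$ with $2\le N\le\alpha T$, find the smallest $\mathfrak R$ such that every system above has a filtered controller, possibly randomized, with expected regret at most $\mathfrak R$. The guarantee must hold for all allowed offsets, noise, and losses, and all admissible comparators with $C_T\le ND$.*

Throughout, we write

$$\tau\triangleq\frac{\alpha T}N\ge1,\qquad\Lambda\triangleq\log\Big(1+\frac\tau d\Big),\qquad\delta\triangleq e^{-\Lambda}.$$

## IV. Algorithm for Filtered Non-Stochastic Control

In this section and in the proofs, we rescale so that $G=D=1$. Let $\mathcal K$ be the unit ball of $\|\cdot\|$.

### A. Preliminaries: The Geometry of the Filter

Let $p_0\triangleq x_1$, and define

$$p_t\triangleq x_{t+1}-\omega_{t+1}=f(x_t)+g(x_t)u_t-\beta\omega_t,$$

$$\mathcal P_t\triangleq\{y\mid\alpha Ly\le l_{t+1}-\beta l_t-\mu\},\qquad\pi_t(y)\triangleq\operatorname{dist}(y,\mathcal P_t).$$

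By Assumption 2, choosing $u_t$ is equivalent to choosing $p_t$.

**Lemma 1** (The Filter Allows Exactly the Convex Combinations). *We have $u_t\in\mathcal U_t$ if and only if $p_t\in\beta p_{t-1}+\alpha\mathcal P_t$. Every filtered trajectory has $x_{t+1},p_t\in\mathcal S_{t+1}$. Every admissible comparator has $q_t\in\mathcal K$ and $\sum_t\pi_t(q_t)\le(C_T+2)/\alpha$.*

### B. The Smoothed Work Function Algorithm

The algorithm has one tuning for the Euclidean norm and one for an arbitrary norm.

| Norm | $\chi$ | $\Gamma$ | Density of $\theta$ on $\mathcal B$, up to normalization |
|---|---|---|---|
| Euclidean | $1$ | $\sqrt{\Lambda(d+\Lambda)}$ | $\exp(-\lVert\theta\rVert^2/2\sigma^2)$, with $\sigma=6\sqrt\Lambda/\alpha$ |
| Arbitrary | $d$ | $d+\Lambda$ | $\exp(-\alpha\lVert\theta\rVert_*/3)$ |

Here $\mathcal B\triangleq\{\theta\mid\|\theta\|_*\le\rho\}$, and

$$\rho\triangleq\frac{12\Gamma}\alpha,\qquad\lambda\triangleq2\sqrt{\frac T{\chi N}}+\frac\rho{2\chi},\qquad M\triangleq\chi\lambda+\rho.$$

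Let $|\cdot|$ be an inner-product norm with $\|x\|\le|x|\le\sqrt\chi\,\|x\|$. For $\chi=d$, one exists by John's theorem. Set

$$r_\theta(x)\triangleq\tfrac\lambda2|x|^2-\langle\theta,x\rangle.$$

For $\theta\in\mathcal B$, this function is $\lambda$-strongly convex and $M$-Lipschitz on $\mathcal K$ with respect to $\|\cdot\|$.

> **Algorithm 1: Smoothed Work Function Control.**
>
> Initialize $F_0\equiv0$. For $t=1,\dots,T$:
>
> 1. Let $X_t(\theta)=\arg\min_{\mathcal K}(F_{t-1}+r_\theta)$ and $\bar p_t=\mathbb E\,X_t(\theta)$.
> 2. Let $p_t$ be a point of $\beta p_{t-1}+\alpha\mathcal P_t$ nearest to $\bar p_t$.
> 3. Apply $u_t=g(x_t)^{-1}(p_t+\beta\omega_t-f(x_t))$.
> 4. Observe $x_{t+1}$ and $\gamma_t$, and set $\omega_{t+1}=x_{t+1}-p_t$.
> 5. Let $\ell_t(y)=\langle\gamma_t,y\rangle+3\pi_t(y)$.
> 6. Update $F_t(x)=\min_{y\in\mathcal K}\{F_{t-1}(y)+\ell_t(y)+M\|x-y\|\}$.

The algorithm is deterministic. By Lemma 1, it is filtered and safe. It uses an exact expectation over solutions of convex programs, and we make no claim about its running time.

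Its analysis uses the value function $\Psi_t(\theta)\triangleq\min_{\mathcal K}(F_t+r_\theta)$ and three lemmas.

**Lemma 2** (Work Function). *The map $X_t$ is $1/\lambda$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$, and $\nabla\Psi_{t-1}=-X_t$. At every $\theta\in\mathcal B$,*

$$\|X_{t+1}-X_t\|\le\frac4\lambda,\qquad\ell_t(X_t)-\frac8\lambda\le\Psi_t-\Psi_{t-1}\le\ell_t(X_t).\tag{3}$$

*Moreover, for all $q_1,\dots,q_T\in\mathcal K$ with path length $C_T$,*

$$\sum_{t=1}^T\big(\ell_t(X_t)-\ell_t(q_t)\big)\le M(C_T+2)+\frac{8T}\lambda.\tag{4}$$

**Lemma 3** (Smoothing). *If $h:\mathcal B\to\mathbb R$ is $B$-Lipschitz with respect to $\|\cdot\|_*$ and $\|v\|_*\le1$, then*

$$\big|\mathbb E\,\partial_vh(\theta)\big|\le\frac\alpha3\,\mathbb E|h(\theta)|+4\delta B.$$

Set $\bar p_0\triangleq\bar p_1$, and define $y_t$ by $\bar p_t=\beta\bar p_{t-1}+\alpha y_t$. The step from $\bar p_{t-1}$ to $\bar p_t$ passes the filter exactly when $\pi_t(y_t)=0$. Let $E_t\triangleq\mathbb E\,\pi_t(X_t(\theta))$.

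**Lemma 4** (The Penalty Pays for the Filter). *For $1\le t<T$,*

$$\pi_{t+1}(y_{t+1})\le\frac43E_{t+1}+E_t+\frac8\lambda+\frac{24\delta}{\alpha\lambda}.$$

The movement bound in (3) alone would leave an error of order $1/(\alpha\lambda)$ per step. Lemma 4 gains the factor $\delta=e^{-\Lambda}$ on this error, while the perturbation radius grows at most linearly in $\Lambda$.

## V. Dynamic Regret Analysis

**Theorem 1** (Upper Bound). *Let Assumptions 1–3 hold, and let $2\le N\le\alpha T$. Against every admissible comparator with $C_T\le ND$, Algorithm 1 achieves*

$$\mathrm{Regret}_T\le GD\min\Big\{2T,\ 12\sqrt{\chi NT}+\frac{50\,\Gamma N}\alpha\Big\}.$$

*This holds even if the offsets, noise, and losses are chosen adaptively.*

**Theorem 2** (Lower Bound). *Let $2\le N\le\alpha T$ and $1\le k\le d$. Consider $x_{t+1}=u_t$ with $W=0$ and the fixed box $\mathcal S=[0,s]^k\times\{0\}^{d-k}$. Take $s=D$ in the sup norm and $s=D/\sqrt k$ in the Euclidean norm. For every filtered controller, possibly randomized, there are fixed $G$-Lipschitz linear losses and a comparator in $\mathcal S$ with $C_T\le ND$ such that*

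$$\mathbb E\,\mathrm{Regret}_T\ge\frac{Gs}{24}\max\Big\{\min\{T,\sqrt{kNT}\},\ \min\Big\{T,\frac{kN}\alpha\Big\},\ \frac N\alpha\log(1+\tau)\Big\}.$$

With input set $\mathcal S$, these instances satisfy all the assumptions of [3].

**Corollary 1** (Minimax Regret). *In Problem 1, the following hold with universal constants.*

*(i) In the sup norm,*

$$\mathfrak R=\Theta\Big(GD\min\Big\{T,\ \sqrt{dNT}+\frac N\alpha(d+\log\tau)\Big\}\Big).$$

*The upper bound holds in every norm.*

*(ii) In the Euclidean norm,*

$$\sqrt{NT}+\frac N\alpha\Big(\sqrt{\min\{d,\tau\}}+\log(1+\tau)\Big)\ \lesssim\ \frac{\mathfrak R}{GD}\ \lesssim\ \sqrt{NT}+\frac N\alpha\big(\sqrt{d\Lambda}+\Lambda\big).$$

*The two sides have the same order if $d=O(\log(1+\tau))$ or $d\ge\tau$. Their ratio is always $O(\sqrt{\log(2/\alpha)})$.*

*a) Dependency on $\alpha$.* The rate $\alpha$ does not multiply the $\sqrt T$ term. For fixed $d$, $N$, and $\alpha$, the filter's contribution is of lower order as $T\to\infty$.

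*b) Dependency on $d$.* In the Euclidean norm with $d\ge\tau$, the minimax regret is $\Theta(GD\sqrt{NT/\alpha})$. Thus no dimension-free bound improves on the movement-cost rate, whereas Theorem 1 improves on it whenever $d=o(\tau)$.

**Remark 1** (The Price Exceeds the Lag). In case (b) of Definition 1, a controller that knew the comparator could play $p_t=\beta p_{t-1}+\alpha q_t$. With $q_0\triangleq p_0$, this gives

$$\|p_t-q_t\|\le\beta\|p_{t-1}-q_{t-1}\|+\|q_t-q_{t-1}\|,$$

so its regret would be at most $2GDN/\alpha$. The further factor $d+\log\tau$ is the cost of combining the filter with ignorance of the future.

**Remark 2** (Input Losses). In [3], the loss may depend on the input, and the comparator's input is applied at the controller's state. Under that convention, the substitution $u=g(x_t)^{-1}(x-w_t-f(x_t))$ turns a jointly convex $c_t(x,u)$ into a convex function of the next state $x$. Theorem 1 applies with $G$ a Lipschitz bound for that function, and with $C_T$ as in Definition 1.

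## VI. Examples

Both examples use the Euclidean norm and the plant $x_{t+1}=u_t$ with $W=0$.

### A. Safe-OGD on an Interval

Safe-OGD [3] plays $u_{t+1}=\Pi_{\mathcal U_{t+1}}(u_t-\eta\gamma_t)$ with a constant step size $\eta>0$.

**Theorem 3** (Regret of Safe-OGD). *Let $2\le N\le\alpha T$, let the safe set $\mathcal S$ be fixed, and consider comparators in $\mathcal S$ with $C_T\le ND$. A suitable $\eta$ gives regret $O(GD\sqrt{NT/\alpha})$. For $\mathcal S=[0,D]$, every $\eta$ and every initial input give worst-case regret at least $GD\sqrt{NT/\alpha}/192$.*

Consider a mission of duration $\mathcal T\ge N/\kappa$ on the interval. Take $T=\mathcal T/\Delta$ and $\alpha=\kappa\Delta$, and weight each loss by $\Delta$. As $\Delta\to0$, the worst-case regret has the following orders.

| Controller | Regret divided by $GD$ |
|---|---|
| Safe-OGD with the best constant step size | $\sqrt{N\mathcal T/\kappa}$ |
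| Algorithm 1, and the minimax optimum | $(N/\kappa)\log(1+\kappa\mathcal T/N)$ |

### B. Rotating Facets

The filter of [3] also allows time-varying normals. Without noise, it requires $l_{t+1}-L_{t+1}x_{t+1}\ge\beta(l_t-L_tx_t)$.

**Theorem 4** (Rotation Forces Linear Regret). *Let $\alpha\in(0,1)$, let $T$ be even, and let $d=3$ and $x_1=0$. There is a sequence of polytopes in the unit ball, whose unit facet normals turn by at most $\alpha$ radians per step, with two properties:*

*(i) The filter is feasible from every safe state.*

*(ii) For every filtered controller, some $1$-Lipschitz linear losses force expected regret at least $\frac T2(1-\beta^{T/2})$ against a filtered trajectory with $C_T\le1$.*

## VII. Conclusion

**Summary.** For fully actuated systems with translating facets, under Assumptions 1–3, we determined the sup-norm minimax dynamic regret of filtered controllers. The filter contributes an additive term that is logarithmic in the horizon. Safe-OGD does not attain this rate, and no sublinear guarantee extends to all rotating facets.

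**Future work.** We leave open the Euclidean gap in Corollary 1(ii), a real-time implementation, and the case of underactuated systems or active input bounds.

## Appendix

### A. Proof of Theorem 1

By convexity, $\mathrm{Regret}_T\le\sum_t\langle\gamma_t,p_t-q_t\rangle$. This is at most $2T$, since $p_t,q_t\in\mathcal K$ by Lemma 1.

Let $e_t=\|p_t-\bar p_t\|$, so that $e_0\le2$. Let $y_t'$ be a point of $\mathcal P_t$ nearest to $y_t$. The point $\beta p_{t-1}+\alpha y_t'$ is available in line 2 of the algorithm. Hence

$$e_t\le\beta e_{t-1}+\alpha\pi_t(y_t).$$

Jensen's inequality gives $\pi_1(y_1)\le E_1$. Summing over $t$ and using Lemma 4,

$$\sum_{t=1}^Te_t\le\frac2\alpha+\sum_{t=1}^T\pi_t(y_t)\le\frac2\alpha+3\sum_{t=1}^TE_t+\frac{8T}\lambda+\frac{24\delta T}{\alpha\lambda}.\tag{5}$$

Taking expectations in (4) gives

$$\sum_t\langle\gamma_t,\bar p_t-q_t\rangle\le-3\sum_tE_t+3\sum_t\pi_t(q_t)+M(C_T+2)+\frac{8T}\lambda.\tag{6}$$

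The regret is at most the sum of the left sides of (5) and (6). On the right sides, the terms $E_t$ cancel. By Lemma 1 and $C_T+2\le2N$,

$$\mathrm{Regret}_T\le2N(\chi\lambda+\rho)+\frac{16T}\lambda+\frac{24\delta T}{\alpha\lambda}+\frac{7N}\alpha.$$

We bound the four terms in turn.

- The first equals $4\sqrt{\chi NT}+36\Gamma N/\alpha$.
- The second is at most $8\sqrt{\chi NT}$.
- We have $\delta\tau=d\tau/(d+\tau)\le d\min\{1,\Lambda\}$, so $\chi\delta\tau\le\Gamma^2$ in both tunings. Since $\lambda\ge\rho/(2\chi)$, the third term is at most $48\chi\delta\tau N/(\alpha^2\rho)\le4\Gamma N/\alpha$.
- In both tunings, $\Gamma^2\ge d\Lambda\ge\log(1+\tau)\ge\log2$. So the fourth is at most $9\Gamma N/\alpha$.

Adding these bounds proves the theorem. The argument holds for every realized sequence, and so covers adaptive adversaries. ∎

### B. Proof of Theorem 2

Here $p_t=u_t$. The filter says that the distance to each facet of the box is at least $\beta$ times its previous value.

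For fixed linear losses, the mean of a randomized filtered controller is a deterministic filtered controller with the same expected loss. We may therefore assume that the controller is deterministic. We may then choose $\gamma_t$ after seeing $p_t$, since the resulting sequence can be computed in advance.

For the first two bounds, fix $m\le T$. Form $\min\{kN,\lfloor T/m\rfloor\}$ consecutive *runs* of $m$ steps, and use zero losses afterwards. The runs cycle through the first $k$ coordinates. In each step of a run, the loss is plus or minus the run's coordinate.

Within one cycle, a single vertex of $\mathcal S$ is optimal for every run. There are at most $N$ cycles, and $\mathcal S$ has diameter $1$. So a comparator that is optimal in every run has $C_T\le N$.

*First bound.* Take $m=\lceil T/(kN)\rceil$ and independent uniform signs. There are $\lfloor T/m\rfloor\ge T/(2m)$ runs. The controller's expected loss is zero. By Khintchine's inequality, a sum of $m$ signs has expected absolute value at least $\sqrt{m/2}$. Each run therefore contributes expected regret at least $\frac s2\sqrt{m/2}$. Since $m\le2\max\{1,T/(kN)\}$, some sign sequence gives regret at least

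$$\frac{sT}{4\sqrt{2m}}\ge\frac s8\min\{T,\sqrt{kNT}\}.$$

*Second bound.* Take $m=\lceil1/(2\alpha)\rceil$, which is at most $T$. At the first step of a run, select the endpoint of $[0,s]$ farther from the controller's coordinate. Favor that endpoint throughout the run. After $j\le m-1$ further steps, the controller's distance to it is at least

$$\beta^j\frac s2\ge(1-j\alpha)\frac s2\ge\frac s4.$$

The runs cover at least $\frac12\min\{T,kN/\alpha\}$ steps. So the regret is at least $\frac s8\min\{T,kN/\alpha\}$.

*Third bound.* Use only the first coordinate, rescaled to $[0,1]$. The adversary exploits a dilemma. A controller that leaves $0$ slowly misses a true change. One that leaves quickly pays for false alarms, because the filter slows its return.

Set

$$n=\lfloor N/2\rfloor,\qquad\tau'=\frac{\alpha T}n,\qquad\epsilon=\frac1{2\sqrt{\tau'}},\qquad\epsilon_j=\epsilon(1+2\alpha)^j.$$

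Let $J$ be the least index with $\epsilon_J>1/2$. Then $J\ge1$ and $J\ge(\log\tau')/(4\alpha)$.

The adversary keeps a counter $j$, initially $0$, and acts as follows.

- If $p_t<\epsilon_j$, it plays an *up step*: it sets $\gamma_t=-1$ and increases $j$ by one. If $j$ reaches $J$, the last $J$ steps form a *long episode*, and $j$ is reset to $0$.
- Otherwise it plays a *down step*: it sets $\gamma_t=+1$ and resets $j$ to $0$.

After the $n$-th long episode, all losses are zero.

The remaining steps with nonzero loss split into *short episodes*. Each starts with the counter at $0$, and consists of $j<J$ up steps followed by a maximal string of $m$ down steps. A short episode is *complete* if an up step follows it, in which case $m\ge1$. Only an episode ending at time $T$ can be incomplete, and only if fewer than $n$ long episodes occur.

Let $q_t=1$ on the up steps of long and incomplete episodes, and $q_t=0$ elsewhere. Then $C_T\le2n\le N$. In long and incomplete episodes, an up step has regret $1-p_t\ge1/2$, and a down step has regret $p_t\ge\epsilon$.

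Now consider a complete short episode, and let $Y$ be the sum of $p_t$ over its down steps. The first of these values is at least $\epsilon_j$. The value after the last one is below $\epsilon$. The filter gives $\alpha p_t\ge p_t-p_{t+1}$, and telescoping yields

$$Y\ge\frac{\epsilon_j-\epsilon}\alpha\ge2j\epsilon.$$

Also $Y\ge m\epsilon$. On the up steps, the controller gains at most

$$\sum_{i<j}\epsilon_i=\frac{\epsilon_j-\epsilon}{2\alpha}\le\frac Y2.$$

The episode's regret is thus at least $Y/2\ge(j+m)\epsilon/3$.

Every episode therefore has regret at least $\epsilon/3$ times its length. If $n$ long episodes occur, the total regret is at least $nJ/2$. Otherwise the episodes cover all $T$ steps, and the total is at least $\epsilon T/3=n\sqrt{\tau'}/(6\alpha)$. Both quantities are at least $n(\log\tau')/(8\alpha)$. Finally, $n\ge N/3$ and $\tau'\ge2\tau\ge1+\tau$. ∎

### C. Proof of Corollary 1

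Part (i) follows from Theorem 1 and from Theorem 2 with $k=d$, since $\Lambda\le\log(1+\tau)\le1+\log\tau$.

In part (ii), the upper bound is Theorem 1. The lower bound is Theorem 2 with $k=1$ and with $k=\min\{d,\lceil\tau\rceil\}$.

Since $\Lambda\le\log(1+\tau)$, only the term $\frac N\alpha\sqrt{d\Lambda}$ needs to be compared with the lower bound. If $d=O(\log(1+\tau))$, then $\sqrt{d\Lambda}=O(\log(1+\tau))$. In general there are three cases.

- If $d\ge\tau$, then $d\Lambda\le\tau=\min\{d,\tau\}$.
- If $\tau/d\ge\alpha^{-2}$, then $\Lambda\le\sqrt{\tau/d}\le\alpha\tau/d$, so the term is at most $\sqrt{NT}$.
- Otherwise $d<\tau$ and $\Lambda\le\log(1+\alpha^{-2})\le2\log(2/\alpha)$. ∎

### D. Proof of Theorem 3

*Upper bound.* By Lemma 1, Safe-OGD is

$$p_{t+1}=\beta p_t+\alpha\,\Pi_{\mathcal S}(p_t-\eta\gamma_t/\alpha).$$

The squared norm is convex and $\Pi_{\mathcal S}$ is nonexpansive. Hence, for $q_t\in\mathcal S$,

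$$\|p_{t+1}-q_t\|^2\le\|p_t-q_t\|^2-2\eta\langle\gamma_t,p_t-q_t\rangle+\eta^2/\alpha.$$

Replacing $q_t$ by $q_{t+1}$ changes the left side by at most $4\|q_{t+1}-q_t\|$. Summing gives regret at most $2(1+C_T)/\eta+\eta T/(2\alpha)$. Take $\eta=\sqrt{\alpha N/T}$.

*Lower bound.* For $\alpha>1/2$, Theorem 2 suffices. Let $\alpha\le1/2$, so that $T\ge4$, and set $\zeta=\min\{\eta,\alpha\}$. On $[0,1]$, each step of Safe-OGD has length at most $\zeta$.

Suppose first that $\zeta\le12\sqrt{\alpha N/T}$. Use the second construction of Appendix B with $m=\min\{T,\lceil1/(4\zeta)\rceil\}$. The distance to the favored endpoint stays at least $1/4$ in each run. Since $T\ge\sqrt{NT/\alpha}$, the regret is at least

$$\min\Big\{\frac N{16\zeta},\frac T8\Big\}\ge\frac1{192}\sqrt{NT/\alpha}.$$

Suppose instead that $\zeta>12\sqrt{\alpha N/T}$. Repeat the gradients $(-1,+1,+1)$ for $m=\lfloor T/3\rfloor\ge T/6$ periods, and then use zero losses. Let $a_i,b_i,b_i'$ be the iterates in period $i$. Then

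$$b_i-a_i=\min\{\eta,\alpha(1-a_i)\}\ge\zeta(1-b_i),\qquad b_i'\ge b_i/2,\qquad a_{i+1}\ge(1-2\alpha)b_i.$$

The first and third relations give

$$\zeta m-\zeta\sum_ib_i\le\sum_i(b_i-a_i)\le1+2\alpha\sum_ib_i.$$

Thus $\sum_ib_i\ge(\zeta m-1)/(3\alpha)$. Since $\zeta m\ge2\sqrt{\alpha NT}\ge2$, the regret against the constant comparator $0$ is

$$\sum_i(b_i-a_i+b_i')\ge\frac{\zeta m-1}{6\alpha}\ge\frac16\sqrt{NT/\alpha}.\qquad∎$$

### E. Proof of Theorem 4

Write $x=(x^1,x^2,x^3)$. Define $\mathcal S_t$ by the nonnegativity of the eight slacks

$$a_t(1\pm x^1)\pm\sqrt{1-a_t^2}\;x^2,\qquad b_t(1\pm x^1)\pm\sqrt{1-b_t^2}\;x^3,$$

where the signs are chosen independently. Let $(a_t,b_t)=(1/2,\beta/2)$ for $t\le T/2+1$, and swap the two values at every later step. Each $\mathcal S_t$ is a bipyramid in the unit ball with apexes $(\pm1,0,0)$. Each normal turns by at most $\arccos(\beta/2)-\arccos(1/2)\le\alpha$ per step.

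For (i), keep $x^1$ fixed. Rescale $x^2$ and $x^3$ so that the terms containing them are multiplied by $\beta$. This passes the filter, because $a_{t+1}\ge\beta a_t$ and $b_{t+1}\ge\beta b_t$. In particular, a point on the axis may always stay where it is.

For (ii), let $t>T/2$. One of the two coefficients is multiplied by exactly $\beta$, say $a_{t+1}=\beta a_t$. Average the filter inequalities over the sign in front of $x^2$. This gives $1\pm x^1_{t+1}\ge1\pm x^1_t$ for both signs, so $x^1_{t+1}=x^1_t$. The first coordinate is therefore frozen at $x^1_{T/2+1}$.

Use zero losses for $t\le T/2$, and the loss $\xi x^1$ afterwards, where $\xi$ is one uniform random sign. The frozen value is independent of $\xi$, so the controller's expected loss is zero.

The comparator follows $x^*_{t+1}=\beta x_t^*+\alpha(-\xi,0,0)$ for $t\le T/2$, and then stays in place. It is filtered, has path length at most $1$, and has total loss $-\frac T2(1-\beta^{T/2})$. One of the two values of $\xi$ gives the claim. ∎

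### F. Proof of Lemma 1

Let $z_t=f(x_t)+g(x_t)u_t$. Condition (2) reads

$$L(z_t-\beta x_t)\le l_{t+1}-\beta l_t-\mu.$$

Since $z_t-\beta x_t=p_t-\beta p_{t-1}$, this proves the equivalence. In particular, $\mathcal P_t$ is nonempty.

Using $\mu\ge Lw_t$ and $\mu\ge0$, we obtain

$$l_{t+1}-Lx_{t+1}\ge\beta(l_t-Lx_t),\qquad l_{t+1}-Lp_t\ge\beta(l_t-Lp_{t-1}).$$

Induction from $p_0=x_1\in\mathcal S_1$ gives $x_{t+1},p_t\in\mathcal S_{t+1}$.

In case (a) of Definition 1, these facts apply to $q_t$, with $q_0=x_1$. So $q_t\in\mathcal K$ and $q_t+\frac\beta\alpha(q_t-q_{t-1})\in\mathcal P_t$. Hence $\pi_t(q_t)\le\|q_t-q_{t-1}\|/\alpha$, and summing gives the claim. In case (b), $q_t\in\mathcal S=\mathcal P_t$. ∎

### G. Proof of Lemma 2

By induction, each $F_t$ is convex and continuous. The function $-\Psi_{t-1}$ is the conjugate of the $\lambda$-strongly convex function $F_{t-1}+\frac\lambda2|\cdot|^2$ on $\mathcal K$. It is therefore differentiable, and its gradient $X_t$ is $1/\lambda$-Lipschitz.

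Fix $\theta\in\mathcal B$, and let $H=F_{t-1}+r_\theta$. Since $r_\theta$ is $M$-Lipschitz,

$$\min_{x\in\mathcal K}\{M\|x-y\|+r_\theta(x)\}=r_\theta(y)\qquad\text{for }y\in\mathcal K.$$

Hence $\Psi_t=\min_{\mathcal K}(H+\ell_t)$. Also $F_t+r_\theta\le H+\ell_t$ pointwise. So the minimizer of $H+\ell_t$ minimizes $F_t+r_\theta$, and it equals $X_{t+1}$.

Let $\xi=\|X_{t+1}-X_t\|$. Strong convexity gives

$$H(X_{t+1})\ge H(X_t)+\tfrac\lambda2\xi^2,\qquad(H+\ell_t)(X_t)\ge(H+\ell_t)(X_{t+1})+\tfrac\lambda2\xi^2.$$

The function $\ell_t$ is $4$-Lipschitz, so adding these inequalities gives $\lambda\xi^2\le4\xi$. The second inequality gives $\Psi_t-\Psi_{t-1}\le\ell_t(X_t)$. The first gives

$$\Psi_t-\Psi_{t-1}\ge\ell_t(X_t)-4\xi+\tfrac\lambda2\xi^2\ge\ell_t(X_t)-8/\lambda.$$

This proves (3).

Choosing $y=q_t$ in each update yields $F_T(q_T)\le\sum_t\ell_t(q_t)+MC_T$. Moreover, $\Psi_T\le F_T(q_T)+r_\theta(q_T)$ and $\Psi_0\ge r_\theta(q_T)-2M$. Summing (3) now proves (4). ∎

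### H. Proof of Lemma 3

*Arbitrary norm.* Let $\varphi(\theta)=e^{-\alpha\|\theta\|_*/3}$ and $\varphi_0=e^{-\alpha\rho/3}$. Split $\varphi=(\varphi-\varphi_0)+\varphi_0$.

The first part vanishes on the boundary of $\mathcal B$, and $|\partial_v\varphi|\le\frac\alpha3\varphi$ almost everywhere. By integration by parts, it contributes at most $\frac\alpha3\mathbb E|h|$.

Since $\varphi\ge\sqrt{\varphi_0}$ on $\frac12\mathcal B$, the second part contributes at most

$$B\,\frac{\varphi_0\operatorname{vol}(\mathcal B)}{\int_{\mathcal B}\varphi}\le B\,2^d\sqrt{\varphi_0}=B\,2^de^{-2(d+\Lambda)}\le\delta B.$$

*Euclidean norm.* By scaling and rotation, let $v$ be the first basis vector. Put $b=2\sqrt\Lambda$ and $R=\rho/\sigma$. Then $b/\sigma=\alpha/3$ and $R^2=b^2+4d$. We have $\theta=\sigma z$, where $z$ is a standard Gaussian conditioned on $\|z\|\le R$. By Markov's inequality, this event has probability at least $3/4$.

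Fix $z'=(z_2,\dots,z_d)$ with $\|z'\|<R$. Then $z_1$ ranges over $[-a,a]$, where $a^2=R^2-\|z'\|^2$. Let $b'=\min\{a,b\}$, and split the standard normal density as

$$\phi=(\phi-\phi(b'))_++\min\{\phi,\phi(b')\}.$$

For the first part, integration by parts gives

$$\Big|\int_{-a}^a(\partial_vh)(\sigma z)\,(\phi(z_1)-\phi(b'))_+\,dz_1\Big|=\frac1\sigma\Big|\int_{-b'}^{b'}h(\sigma z)\,z_1\phi(z_1)\,dz_1\Big|\le\frac\alpha3\int_{-a}^a|h(\sigma z)|\,\phi(z_1)\,dz_1.$$

After integrating over $z'$ and normalizing, this contributes at most $\frac\alpha3\mathbb E|h|$.

The second part has mass at most

$$\int_{\mathbb R}\sqrt{\phi(z_1)\phi(b')}\,dz_1=\sqrt2\,e^{-b'^2/4}\le\sqrt2\,\delta\big(1+e^{-d+\|z'\|^2/4}\big).$$

For an unconditioned Gaussian, $\mathbb Ee^{\|z'\|^2/4}=2^{(d-1)/2}\le e^d$. So this part contributes at most $\frac43\cdot2\sqrt2\,\delta B\le4\delta B$. ∎

### I. Proof of Lemma 4

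Let $a$ be a subgradient of $\pi_{t+1}$ at $y_{t+1}$, so that $\|a\|_*\le1$. The affine function

$$A(x)=\pi_{t+1}(y_{t+1})+\langle a,x-y_{t+1}\rangle$$

satisfies $A\le\pi_{t+1}$. On $\mathcal B$, define

$$h_1=A\circ X_t,\qquad h_2=\Psi_t-\Psi_{t-1}-\langle\gamma_t,X_t\rangle.$$

By Lemma 2, $h_1$ is $1/\lambda$-Lipschitz. Since $\nabla(\Psi_t-\Psi_{t-1})=X_t-X_{t+1}$, the function $h_2$ is $5/\lambda$-Lipschitz. By (3),

$$(h_1)_+\le\pi_{t+1}(X_{t+1})+\frac4\lambda,\qquad|h_2|\le3\pi_t(X_t)+\frac8\lambda.\tag{7}$$

The function $\Psi_{t-1}$ has a Lipschitz gradient, so its mixed second derivatives exist and commute almost everywhere. Therefore

$$\partial_a\langle\gamma_t,X_t\rangle=\partial_{\gamma_t}\langle a,X_t\rangle=\partial_{\gamma_t}h_1.$$

Differentiating $h_2$ in the direction $a$ now gives, almost everywhere,

$$\langle a,X_{t+1}-X_t\rangle=-\partial_{\gamma_t}h_1-\partial_ah_2.$$

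Since $A$ is affine and $y_{t+1}=\bar p_t+(\bar p_{t+1}-\bar p_t)/\alpha$, Lemma 3 yields

$$\begin{aligned}\pi_{t+1}(y_{t+1})=A(y_{t+1})&=\mathbb E\,h_1-\frac1\alpha\,\mathbb E\big[\partial_{\gamma_t}h_1+\partial_ah_2\big]\\&\le\mathbb E\Big[h_1+\frac{|h_1|}3\Big]+\frac{\mathbb E|h_2|}3+\frac{24\delta}{\alpha\lambda}.\end{aligned}$$

Finally, $h_1+|h_1|/3\le\frac43(h_1)_+$, and (7) completes the proof. ∎
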